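# A MIDPOINT PROOF OF QUADRATIC GROWTH IN THE WEIGHTED MINIMAX LOCATION PROBLEM WITH SET-UP COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract** — *For the single facility Euclidean minimax problem with positive weights and set-up costs, Drezner proved that on any bounded set the objective function exceeds its minimum by at least a positive constant times the squared distance to the optimum. We prove this theorem by one application of the parallelogram law, with a constant that does not involve the set-up costs or the optimum. We also give a direct proof, with a linear rate, that his three point iteration converges. That proof holds for any number of points, provided the optimal value exceeds every set-up cost.*

Keywords: Facility location, minimax, 1-center, quadratic growth.

**Résumé** — *Pour le problème minimax euclidien à un seul service, avec poids strictement positifs et coûts de mise en route, Drezner a établi la croissance quadratique de l'objectif à partir de l'optimum sur tout ensemble borné. Nous la déduisons d'une seule application de l'identité du parallélogramme. Nous montrons aussi que son itération converge linéairement lorsque la valeur optimale dépasse chaque coût de mise en route.*

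## INTRODUCTION

One facility is to be placed in $R^n$ so that the worst served of $m$ demand points is served as well as possible.

Let

$P_i$ for $i=1,\ldots,m$ be the demand points;

$w_i>0$ be the weight of $P_i$, and $w$ the smallest weight;

$g_i$ be the set-up cost of $P_i$, an arbitrary real number;

$d_i(X)=\|X-P_i\|$ be the Euclidean distance from $P_i$ to a site $X$;

$F_i(X)=w_i d_i(X)+g_i$.

The function to be minimized is

$$F(X)=\max_{1\le i\le m}\{F_i(X)\}. \tag{1}$$

It is continuous and its level sets are bounded, so an optimal site $X^*$ exists.

The main theorem of Drezner [2, Theorem 1] states that every bounded set $B$ has a constant $K>0$ such that $F(X)\ge F(X^*)+K\|X-X^*\|^2$ on $B$. The uniqueness and convergence results of that paper rest on it. The proof in [2] examines small displacements from $X^*$ toward $X$ and finds a binding demand point whose cost does not fall. It converts this into the sign of a scalar product, treats a demand point at $X^*$ separately, and estimates a difference of square roots.

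A second proof can be assembled from three facts about strongly quasiconvex functions, which are surveyed in [4].

1. The Euclidean norm is strongly quasiconvex on bounded convex sets. This is due to Jovanović [5]; *see* [6] and [7] for extensions. In [7, Section 3] it is proved both by reduction to functions of one variable and through the modulus of convexity.
2. The property survives translation, positive scaling, added constants and finite maxima; *see* [7, Section 2].
3. It implies quadratic growth from a minimizer, by comparison with a midpoint; *see* [4, Proposition 22] and [7, Theorem 5.1].

This is the earlier work closest to ours, and the comparison with a midpoint is borrowed from it. Applying the parallelogram law at a midpoint is also the classical way to prove uniqueness of nearest points and Chebyshev centers in Hilbert space.

Our simplification is to begin with the demand point that is *worst served at the midpoint* of $X$ and $X^*$. Optimality forces this point to be at least as close to $X^*$ as to the midpoint, and the parallelogram law then gives the theorem at once. The displacements and the special case of [2] disappear. So does the intermediate theorem on the norm that the second proof requires. No lemma, limit or case distinction is used.

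## A THEOREM

THEOREM 1: *Let $X^*$ minimize* (1), *and let $B$ be bounded. Choose $M>0$ such that $d_i(X)\le M$ for all $i$ and all $X$ in $B$. Then for all $X$ in $B$,*

$$F(X)\ge F(X^*)+\frac{w}{4M}\,\|X-X^*\|^2 .$$

*Proof*: Put $Y=(X+X^*)/2$ and choose $i$ with $F_i(Y)=F(Y)$. Let $a$, $b$, $c$ be the distances from $P_i$ to $X$, $X^*$, $Y$ respectively. Since $X^*$ is optimal, $F_i(X^*)\le F(X^*)\le F_i(Y)$. Hence

$$b\le c,\qquad w_i(a-c)=F_i(X)-F_i(Y)\le F(X)-F(X^*). \tag{2}$$

By the parallelogram law and (2),

$$\|X-X^*\|^2=2a^2+2b^2-4c^2\le 2(a^2-c^2)\le 4a(a-c)\le \frac{4M}{w}\,[F(X)-F(X^*)].$$

(The middle inequality is $2(a-c)^2\ge 0$.)

Q.E.D.

This is the full statement of [2, Theorem 1], with $K=w/(4M)$. Taking $B$ to consist of a second optimal point gives the following corollary [2, Theorem 2].

THEOREM 2: *The function* (1) *has exactly one minimizer.*

The theorem needs nothing more, but the same argument also recovers the finer estimate displayed in the proof in [2]. Write $\rho=\|X-X^*\|$ and use $Y=X^*+t(X-X^*)$, with $0<t<1$, in place of the midpoint. Relations (2) hold as before, and expanding the squares gives

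$$t(1-t)\rho^2=t(a^2-c^2)+(1-t)(b^2-c^2).$$

Thus $a^2\ge c^2+(1-t)\rho^2$. Let $t\to0$ along a sequence on which the index $i$ is constant. Then $c\to b$, so $a^2\ge b^2+\rho^2$ and

$$F(X)-F(X^*)\ge w_i(a-b)\ge w_i\left\{(b^2+\rho^2)^{1/2}-b\right\}.$$

This is inequality (2) of [2]. Since $\rho^2\le a^2-b^2\le 2a(a-b)$, it also follows that $K=w/(2M)$ is valid.

The factor $1/2$ cannot be increased in general. Take demand points $(\pm1,0)$ with unit weights and zero set-up costs, and let $B$ consist of $X=(0,\rho)$. With $M=(1+\rho^2)^{1/2}$ we have $F(X)-F(X^*)=\rho^2/(M+1)$, and $M/(M+1)\to1/2$ as $\rho\to0$.

## THE THREE POINT PROBLEM

The iteration of [2] absorbs the set-up costs into the weights. Assume that

$$F(X^*)>g_i\quad\text{for all } i. \tag{3}$$

For a site $X$, let $H(X)$ be the point $U$ that minimizes

$$\max_i\left\{\frac{w_i\,d_i(U)}{F(X)-g_i}\right\}. \tag{4}$$

The weights in (4) are positive by (3), so $H(X)$ is well defined by Theorem 2. For three points in the plane it can be computed by a formula from [3].

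In [2] the iteration is applied when $X^*$ lies inside the triangle of the three demand points. In that case every $d_i(X^*)$ is positive, so (3) holds. Convergence [2, Theorem 3] is deduced there from three lemmas and the continuity of $H$.

One estimate can replace these steps. We evaluate the subproblem (4) at $X^*$, a device familiar from the analysis of Dinkelbach-type methods in fractional programming [1]. Let $g$ and $G$ be the smallest and the largest set-up costs, and put

$$q=\frac{G-g}{F(X^*)-g}.$$

By (3), $0\le q<1$.

THEOREM 3: *Let $m$ and $n$ be arbitrary and assume* (3). *From any starting point $X^{(0)}$, the sequence $X^{(r+1)}=H(X^{(r)})$ converges to $X^*$, and for $r\ge1$,*

$$K\|X^{(r)}-X^*\|^2\le F(X^{(r)})-F(X^*)\le q^r\,[F(X^{(0)})-F(X^*)],$$

*where $K$ is the constant of Theorem 1 for $B=\{X \mid F(X)\le F(X^{(0)})\}$.*

*Proof*: Fix $X$, and write $e=F(X)-F(X^*)$, $s_i=F(X)-g_i$ and $s=F(X)-g=\max_i s_i$. For every $i$ we have $w_i d_i(X^*)\le s_i-e$. The value of (4) at $X^*$ is therefore at most $1-e/s$, and so is its value at the minimizer $U=H(X)$. Hence for every $i$,

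$$F_i(U)-F(X^*)=w_id_i(U)-(s_i-e)\le s_i\left(1-\frac es\right)-(s_i-e)=\frac{g_i-g}{s}\,e\le q\,e .$$

Maximizing over $i$ and iterating gives the right-hand inequality. In particular all iterates lie in the bounded set $B$, and Theorem 1 gives the left-hand inequality. Convergence follows because $q<1$.

Q.E.D.

## A DISCUSSION ON THE GENERAL PROBLEM

The model of [2] also allows $k$ facilities $X=(X_1,\ldots,X_k)$. There $F_i(X)=\sum_j w_{ij}\|X_j-P_i\|+g_i$ with all $w_{ij}>0$, and $F$ is again the largest of the $F_i$.

The univariate search of [2] moves each facility in turn to its best site while the others stay fixed. Each move solves a problem of the form (1), whose set-up costs change from move to move. The analysis therefore needs one constant $K$ for all these problems, and Theorem 1 supplies it explicitly. With it, the argument of [2, Theorem 4] runs as follows. Let $X^{(r)}$ be the vector of sites after $r$ complete cycles.

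THEOREM 4: *From any starting vector, $\sum_r\|X^{(r+1)}-X^{(r)}\|^2$ is finite. In particular, $\|X^{(r+1)}-X^{(r)}\|\to0$.*

*Proof*: No move increases $F$, so the search stays in the bounded set where $F\le F(X^{(0)})$. Let $M>0$ bound all the distances $\|X_j-P_i\|$ on this set, and let $w$ be the smallest $w_{ij}$. By Theorem 1, a move of length $\delta$ lowers $F$ by at least $w\delta^2/(4M)$. Each facility moves once per cycle, and $F$ is bounded below by $G$. Summing over all moves gives

$$\sum_r\|X^{(r+1)}-X^{(r)}\|^2\le\frac{4M}{w}\,[F(X^{(0)})-G].$$

Q.E.D.

As in [2], no claim is made that the univariate search converges or that its limit points are optimal.
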